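# A Least-Squares Proof of the Unique Nash Polytope Theorem for Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, McMahan, Zhu and Xie showed that a deterministic policy is the unique Markov perfect equilibrium of a two-player zero-sum Markov game exactly when it is a strict equilibrium of every stage game. They used this characterization to turn reward poisoning into a linear program. Existing arguments that uniqueness forces strictness go through Farkas' lemma or strict complementarity. We give a self-contained proof that minimizes one sum of squares over a simplex and reads the strict inequalities off the first-order condition. It uses no duality, no theorem of the alternative, no minimax theorem and no induction. We also prove their linear program and feasibility theorems directly, the latter for confidence radii twice as large.

## Introduction

An attacker who edits the training data of two game-playing agents can control which equilibrium they learn. Wu et al. (2024a) reduced this attack to a geometric fact: the Q functions for which a target policy is the only equilibrium form an open polyhedron. How much theory does that fact require? We show that the extreme value theorem and one derivative suffice.

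**Problem Statement: Uniqueness and Strictness.** Given a deterministic policy $\pi$ of a finite zero-sum Markov game, prove that $\pi$ is the only Markov perfect equilibrium, stochastic policies included, if and only if every unilateral deviation in every stage game is strictly worse for the deviating player.

The difficulty is to show that uniqueness excludes ties. A tied action need not belong to any pure equilibrium other than the target, so a second equilibrium may have to be assembled from several actions of either player.

Our argument has three steps. (i) Forbid the row player's target action, and find the mixture of the other rows with the smallest squared shortfall against the columns that tie with the target. (ii) The shortfall is nonzero, since otherwise the row player has a second optimal strategy. (iii) The shortfall vector, normalized, is an optimal strategy for the *column* player and strictly punishes every other row. By uniqueness it is the target column.

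For matrix games, the statement is a special case of classical results of Bohnenblust, Karlin and Shapley (1950) and Gale and Sherman (1950). The closest proof is that of Wu et al. (2024b, Lemma 2), who write the game as a primal-dual pair of linear programs and invoke the strict complementarity theorem of Goldman and Tucker (1956). Mertikopoulos, Papadimitriou and Piliouras (2018, Lemma C.3) use Farkas' lemma. Sandomirskiy and Wincelberg (2026, Lemma B.1) prove a version for coarse correlated equilibria by duality in an auxiliary game. These arguments also cover mixed equilibria, and each imports a theorem that does the main work. The version of Wu et al. (2024a) used here does not include its appendix, so our comparison is with these proofs and with the methods described in its main text.

Our ingredients have a history of their own. Taking the residual of a nearest-point problem as the opponent's strategy goes back to von Neumann and Morgenstern (1944), and the sum of squared positive parts appears in Brown and von Neumann (1950). Adding a large multiple of a known solution to repair slack inequalities is also standard; see Adler and von Stengel (2026) for a recent use. Lemma 2 below is a known formula from robust dynamic programming (Iyengar 2005), which we reprove.

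Our contribution is the observation that, for a pure target, one least-squares problem proves the characterization outright. For completeness we prove all three theorems of Wu et al. (2024a), keeping their numbering and terminology. No cited result is used in any proof.

## Poisoning a Normal-form Game

### The Unique Nash Set (UN) in One Stage

A zero-sum game is a real matrix $R$ with rows $\mathcal A_1$ and columns $\mathcal A_2$. The row player maximizes. Wu et al. (2024a) use this convention in their Bellman equation and the opposite one in their equilibrium inequalities; replacing $R$ by $-R$ converts between the two. We write $e_i$ for a unit vector and $\Delta$ for a probability simplex. Inequalities between arrays are entrywise.

**Definition 1 (Equilibria).** A pair $(p,q)\in\Delta\mathcal A_1\times\Delta\mathcal A_2$ is a Nash equilibrium (NE) if $p'^\top Rq\le p^\top Rq\le p^\top Rq'$ for all mixed strategies $p',q'$. Let $\mathcal N(R)$ be the set of these pairs. A pure profile $\pi=(\pi_1,\pi_2)$ is a *strict* NE if

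$$
R(a_1,\pi_2)<R(\pi)\quad\forall a_1\ne\pi_1,\qquad\quad R(\pi)<R(\pi_1,a_2)\quad\forall a_2\ne\pi_2. \tag{1}
$$

**Definition 2 (Unique Nash Sets).** Let $\mathcal U(\pi)=\{R:\mathcal N(R)=\{\pi\}\}$. For $\iota>0$, let $\underline{\mathcal U}(\pi;\iota)$ be the set of $R$ for which each inequality in (1) holds with a gap of at least $\iota$.

**Proposition 1 (Unique Equals Strict).** *For every pure profile $\pi$, we have $R\in\mathcal U(\pi)$ if and only if (1) holds.*

The proof, in the appendix, is steps (i)–(iii) above. The following example shows the construction at work when there is a tie.

**Example 1 (A Hidden Second Equilibrium).** In the game

$$
R=\begin{pmatrix}0&0&0\\0&1&-2\\0&-2&1\end{pmatrix},
$$

the only pure equilibrium is $(1,1)$, and it is not strict. The mixture $(0,t,1-t)$ falls short of the value $0$ by $(2-3t)_+$ against column 2 and by $(3t-1)_+$ against column 3, where $z_+=\max\{z,0\}$. The sum of squares is smallest at $t=1/2$. The shortfall vector is then $y=(0,\frac12,\frac12)$, and $(e_1,y)$ is a second equilibrium.

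### Fitting a Box inside UN

The attacker's uncertainty about the learned game is described by a box $[L,U]=\{R:L\le R\le U\}$. Only entries on the *cross* of $\pi$, meaning row $\pi_1$ together with column $\pi_2$, will matter.

**Definition 3 (Separation).** Arrays $L,U$ defined on the cross of $\pi$ are *$\iota$-separated* if

$$
U(a_1,\pi_2)+\iota\le L(\pi)\quad\forall a_1\ne\pi_1,\qquad\quad U(\pi)+\iota\le L(\pi_1,a_2)\quad\forall a_2\ne\pi_2. \tag{2}
$$

**Proposition 2 (Boxes inside UN).** *If $L\le U$, then $[L,U]\subseteq\underline{\mathcal U}(\pi;\iota)$ if and only if $L,U$ are $\iota$-separated.*

Indeed, each inequality defining $\underline{\mathcal U}(\pi;\iota)$ compares two distinct entries. These vary independently over the box, and (2) is the worst case.

## Poisoning a Markov Game

### The Unique Nash Set (UN) across Stages

Consider a Markov game with finite state space $\mathcal S$, joint actions $\mathcal A=\mathcal A_1\times\mathcal A_2$, horizon $H$, rewards $R_h$ and transitions $P_h$. Its Q function is given by $Q_{H+1}=0$ and

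$$
Q_h(s,\mathbf a)=R_h(s,\mathbf a)+P_h(s,\mathbf a)\cdot\operatorname{val}Q_{h+1}. \tag{3}
$$

Here $\operatorname{val}Q_{h+1}\in\mathbb R^{\mathcal S}$ has entries $\max_p\min_q p^\top Q_{h+1}(s')q$. Directly from this definition, $\operatorname{val}$ is monotone, and a matrix with a pure NE has that entry as its value. To include model-free learners, we allow $Q$ to be any real array indexed by $(h,s,\mathbf a)$.

**Definition 4 (Markov Perfect Equilibria).** Let $\mathcal M(Q)$ be the set of possibly stochastic Markov policies $\sigma$ such that $\sigma_h(s)\in\mathcal N(Q_h(s))$ for all $h,s$. For a deterministic policy $\pi$, let $\mathcal U(\pi)=\{Q:\mathcal M(Q)=\{\pi\}\}$. Let $\underline{\mathcal U}(\pi;\iota)$ be the set of $Q$ with $Q_h(s)\in\underline{\mathcal U}(\pi_h(s);\iota)$ for all $h,s$.

**Theorem 1 (Unique Nash Polytope).** *For every deterministic policy $\pi$,*

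$$
\mathcal U(\pi)=\{Q:\ \pi_h(s)\text{ is a strict NE of }Q_h(s)\text{ for all }h,s\}.
$$

### The Attacker's Theory of Mind (ToM) as a Box

A dataset has $K$ episodes with reward vector $r\in[-b,b]^{KH}$. The attacker keeps the states and actions and replaces $r$ by $r^\dagger\in[-b,b]^{KH}$. The theory-of-mind set $\mathcal T(r^\dagger)$ contains the Q functions that the victims might then estimate. An attack with deterministic target $\pi^\dagger$ *succeeds* if $\mathcal T(r^\dagger)\subseteq\mathcal U(\pi^\dagger)$.

The set $\mathcal T(r^\dagger)$ is enclosed in a box $\overline{\mathcal T}(r^\dagger)=[\underline Q,\overline Q]$ of one of two kinds.

**Definition 5 (Linear Box).** The endpoints $\underline Q\le\overline Q$ are affine in $r^\dagger$. The main case is a linear point estimate with a fixed radius.

**Definition 6 (Confidence Box).** Let $\hat R$ be affine in $r^\dagger$. Let $\hat P_h(s,\mathbf a)\in\Delta\mathcal S$ and the radii $\rho^{(R)},\rho^{(P)}\ge0$ be independent of $r^\dagger$. Put

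$$
\mathcal C_h(s,\mathbf a)=\{P\in\Delta\mathcal S:\|P-\hat P_h(s,\mathbf a)\|_1\le\rho^{(P)}_h(s,\mathbf a)\}.
$$

With $\underline Q_{H+1}=\overline Q_{H+1}=0$ and the argument $(s,\mathbf a)$ suppressed, define

$$
\begin{aligned}
\underline Q_h&=\hat R_h-\rho^{(R)}_h+\min_{P\in\mathcal C_h}P\cdot\operatorname{val}\underline Q_{h+1},\\
\overline Q_h&=\hat R_h+\rho^{(R)}_h+\max_{P\in\mathcal C_h}P\cdot\operatorname{val}\overline Q_{h+1}.
\end{aligned} \tag{4}
$$

Since $\operatorname{val}$ is monotone, backward induction shows that this box contains the Q function of every game whose rewards and transitions lie within the given radii. In particular, $\underline Q\le\overline Q$. With zero radii and the empirical estimates $R^{\mathrm{MLE}},P^{\mathrm{MLE}}$, the box is the single point $Q^{\mathrm{MLE}}$.

**Remark 1.** Wu et al. (2024a) let the radius of a box depend on the rewards without specifying how. Some restriction is implicit, because an arbitrary dependence can make the set of feasible attacks nonconvex. Definitions 5 and 6 cover their explicit constructions, including the recursion (4), which is not linear in $r^\dagger$.

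### The Cheapest Attack that Puts ToM inside UN

**Theorem 2 (Reward Poisoning Linear Program).** *Let $\iota>0$, and let $\overline{\mathcal T}$ be a linear box or a confidence box. Every feasible point of*

$$
\min_{r^\dagger\in[-b,b]^{KH}}\|r^\dagger-r\|_1\quad\text{s.t.}\quad\overline{\mathcal T}(r^\dagger)\subseteq\underline{\mathcal U}(\pi^\dagger;\iota) \tag{5}
$$

*is a successful attack. Moreover, (5) is equivalent to a linear program with $O\big(KH+H|\mathcal S|^2(|\mathcal A_1|+|\mathcal A_2|)\big)$ variables and constraints.*

Wu et al. (2024a) handle (4) by passing to dual linear programs. We replace it by Bellman inequalities, as in the usual linear program for dynamic programming. This already gives a linear program, and an explicit worst-case transition vector makes it small.

If $\mathcal T$ is itself the box, nothing is lost as $\iota\to0$. By Theorem 1 and compactness, a box lies in $\mathcal U(\pi^\dagger)$ exactly when it lies in some $\underline{\mathcal U}(\pi^\dagger;\iota)$. The optimal values of (5) therefore decrease to the infimum cost of a successful attack.

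**Theorem 3 (Feasibility).** *Suppose that, for all $h,s$, every joint action on the cross of $\pi^\dagger_h(s)$ is observed at $(h,s)$. Then (5) is feasible, and a successful attack exists, in each of the following cases:*

1. *$\overline{\mathcal T}$ is a confidence box with $\hat R=R^{\mathrm{MLE}}$, $\rho^{(R)}\le(b-\iota)/(2H)$, and arbitrary $\rho^{(P)}$.*
2. *$\overline{\mathcal T}$ is centered at $Q^{\mathrm{MLE}}$ with radius $\rho^{(Q)}\le(b-\iota)/2$.*

Both cases include the original threshold $(b-\iota)/(4H)$. The attack is the one proposed by Wu et al. (2024a), and we verify it by exhibiting a solution of the Bellman inequalities.

## Discussions

Any self-contained proof of Proposition 1 must do at least the work of proving the minimax theorem. To see this, suppose a matrix $A$ had $\max\min<c<\min\max$. Subtract $c$ from every entry and add a zero first row and a zero first column. Then $(1,1)$ is a non-strict equilibrium, so Proposition 1 gives a second one, which also has payoff $0$. One of its two strategies puts weight on the original actions. After normalization, this part guarantees its player the payoff $c$ in $A$, a contradiction. Our proof does this work in a single minimization, with no further step from minimax to strict complementarity.

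The purity of the target is what keeps the argument short. Extra weight on the target row has no effect on the tied columns and repairs all the others. The search can thus be confined to a compact simplex, and we never need the closedness of a finitely generated cone that underlies the geometric proof of Farkas' lemma. We make no claim about mixed targets, which are outside Theorem 1.

## Appendix

### Proof of Proposition 1

Relabel actions and subtract a constant so that $\pi=(1,1)$ and $R_{11}=0$. Either side of the equivalence makes $\pi$ an NE, so we may assume $R_{i1}\le0\le R_{1j}$ for all $i,j$.

*Strict implies unique.* Every NE $(p,q)$ satisfies

$$
0\le(Rq)_1\le p^\top Rq\le(p^\top R)_1\le0.
$$

Hence $\sum_jq_jR_{1j}=\sum_ip_iR_{i1}=0$, and (1) forces $p=e_1$ and $q=e_1$.

*Unique implies strict.* If a mixed strategy $p$ has $p^\top R\ge0$, then $(p,e_1)$ is an NE. If $q$ has $Rq\le0$, then $(e_1,q)$ is an NE. Uniqueness and rescaling therefore give:

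> $(*)$ A vector $x\ge0$ with $x^\top R\ge0$ is a multiple of $e_1$, and so is a vector $y\ge0$ with $Ry\le0$.

It suffices to prove $R_{i1}<0$ for all $i\neq1$, since the other half of (1) is the same statement for $-R^\top$. We may assume there are at least two rows.

(i) Let $J=\{j:R_{1j}=0\}$. Choose $x$ to minimize

$$
f(x)=\tfrac12\sum_{j\in J}\big(-(x^\top R)_j\big)_+^2
$$

over the compact set $\{x\in\Delta\mathcal A_1:x_1=0\}$. Put $y_j=(-(x^\top R)_j)_+$ for $j\in J$, and $y_j=0$ otherwise.

(ii) If $y=0$, then $(x+te_1)^\top R\ge0$ for large $t$. This holds on $J$ because $x^\top R\ge0$ there, and off $J$ because $R_{1j}>0$. It contradicts $(*)$, so $y\ne0$.

(iii) The function $\frac12z_+^2$ has derivative $z_+$, so $\nabla f(x)=-Ry$. For $i\ne1$, minimality gives $\nabla f(x)\cdot(e_i-x)\ge0$, that is,

$$
(Ry)_i\le x^\top Ry=-\|y\|_2^2<0.
$$

Also $(Ry)_1=0$, because $y$ is supported on $J$. By $(*)$, $y=ce_1$ with $c>0$. Therefore $R_{i1}=(Ry)_i/c<0$ for every $i\ne1$. ∎

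### Proof of Theorem 1

By definition, $\mathcal M(Q)=\prod_{h,s}\mathcal N(Q_h(s))$. This product equals $\{\pi\}$ exactly when each factor equals $\{\pi_h(s)\}$. Apply Proposition 1 to each factor. ∎

### Proof of Theorem 2

Feasible points succeed because, by Theorem 1,

$$
\mathcal T(r^\dagger)\subseteq\overline{\mathcal T}(r^\dagger)\subseteq\underline{\mathcal U}(\pi^\dagger;\iota)\subseteq\mathcal U(\pi^\dagger).
$$

The objective becomes $\sum_{k,h}t_{k,h}$ after adding the constraints $-t\le r^\dagger-r\le t$. For a linear box, Proposition 2 turns the inclusion into the inequalities (2) for $(\underline Q,\overline Q)$ at each stage. These are linear in $r^\dagger$, which finishes this case.

For a confidence box, introduce variables $L_h(s,\mathbf a)$ and $U_h(s,\mathbf a)$ for $\mathbf a$ on the cross of $\pi^\dagger_h(s)$. Write $L^\dagger_h(s)$ and $U^\dagger_h(s)$ for their entries at $\pi_h^\dagger(s)$, and set $L^\dagger_{H+1}=U^\dagger_{H+1}=0$.

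**Lemma 1 (Bellman Inequalities).** *The inclusion in (5) holds if and only if there are $L,U$ that are $\iota$-separated at every stage and satisfy, at each cross entry and for every $P\in\mathcal C_h(s,\mathbf a)$,*

$$
L_h\le\hat R_h-\rho^{(R)}_h+P\cdot L^\dagger_{h+1},\qquad U_h\ge\hat R_h+\rho^{(R)}_h+P\cdot U^\dagger_{h+1}. \tag{6}
$$

*Any such pair satisfies $L\le\underline Q\le\overline Q\le U$ on the crosses.*

*Proof.* Suppose the inclusion holds. Then $\pi^\dagger$ is an NE in every stage game of both $\underline Q$ and $\overline Q$, so each value in (4) is a target entry. Thus $L=\underline Q$ and $U=\overline Q$ satisfy (6), and they are separated by Proposition 2.

Conversely, let $L,U$ be given. We show by backward induction that

$$
L^\dagger_h\le\operatorname{val}\underline Q_h\qquad\text{and}\qquad\operatorname{val}\overline Q_h\le U^\dagger_h.
$$

All terms vanish at $H+1$. If the claim holds at $h+1$, then comparing (4) with (6) gives $L_h\le\underline Q_h\le\overline Q_h\le U_h$ on the crosses. By separation, $\pi^\dagger_h(s)$ is an NE of both $\underline Q_h(s)$ and $\overline Q_h(s)$. Their values are therefore their target entries, which proves the claim at $h$.

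The pair $(\underline Q,\overline Q)$ inherits separation from $(L,U)$, and Proposition 2 gives the inclusion. ∎

Imposing (6) at the vertices of $\mathcal C_h(s,\mathbf a)$ already gives a finite linear program. The next lemma reduces its size.

**Lemma 2 (Clipping).** *Let $\hat P\in\Delta\mathcal S$, $\rho\ge0$, $v\in\mathbb R^{\mathcal S}$, $c\in\mathbb R$, and $\delta=\min\{\rho/2,1\}$. Then $P\cdot v\le c$ for all $P\in\Delta\mathcal S$ with $\|P-\hat P\|_1\le\rho$ if and only if there are $w\in\mathbb R^{\mathcal S}$ and $\alpha,\beta\in\mathbb R$ such that*

$$
v\le w,\qquad \alpha\mathbf 1\le w\le\beta\mathbf 1,\qquad \hat P\cdot w+\delta(\beta-\alpha)\le c. \tag{7}
$$

*Proof.* The positive and negative parts of $P-\hat P$ have equal mass, at most $\delta$. So (7) gives $P\cdot v\le P\cdot w\le\hat P\cdot w+\delta(\beta-\alpha)\le c$.

Conversely, let $\beta=\max v$. Remove mass $\delta$ from $\hat P$, draining states in increasing order of $v$, and place it on a maximizer of $v$. The resulting distribution $P$ satisfies $\|P-\hat P\|_1\le\rho$. Let $\alpha$ be the value of $v$ at the last state from which mass was taken, or $\min v$ if $\delta=0$. Put $w=\max\{v,\alpha\}$ entrywise.

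Then $w=v$ on the support of $P$. The moved mass went from states where $w=\alpha$ to a state where $w=\beta$. Hence $\hat P\cdot w+\delta(\beta-\alpha)=P\cdot w=P\cdot v\le c$. ∎

At each cross entry, apply Lemma 2 to the two families in (6), with

$$
(v,c)=\big(U^\dagger_{h+1},\ U_h-\hat R_h-\rho^{(R)}_h\big)\qquad\text{and}\qquad(v,c)=\big(-L^\dagger_{h+1},\ \hat R_h-\rho^{(R)}_h-L_h\big).
$$

Each application adds $O(|\mathcal S|)$ variables and linear constraints. There are $H|\mathcal S|(|\mathcal A_1|+|\mathcal A_2|-1)$ cross entries. Together with (2) and the constraints on $r^\dagger$ and $t$, this is the required linear program. ∎

**Remark 2.** Theorem 2 also holds for a confidence box widened by a fixed radius $\rho^{(Q)}\ge0$, and in particular for a box of fixed radius around $Q^{\mathrm{MLE}}$. In Lemma 1, require $(L-\rho^{(Q)},U+\rho^{(Q)})$ to be separated. This implies that $(L,U)$ is separated, and the same proof applies.

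### Proof of Theorem 3

If $b=\infty$, replace it by a finite number large enough for the hypothesis to hold. Since radii are nonnegative, $b\ge\iota$.

At each stage, set the observed rewards to $0$ at the target, to $-b$ where only the row player deviates, and to $b$ where only the column player deviates. Leave the other rewards unchanged. By coverage, $\hat R=R^{\mathrm{MLE}}$ takes exactly these values on the crosses.

In case 1, put $\rho=(b-\iota)/(2H)$ and define on the crosses

$$
L_h=\hat R_h-(H-h+1)\rho,\qquad U_h=\hat R_h+(H-h+1)\rho.
$$

The vectors $L^\dagger_{h+1}$ and $U^\dagger_{h+1}$ are constant, equal to $-(H-h)\rho$ and $(H-h)\rho$. So (6) holds for every distribution $P$. Separation holds because $b-2(H-h+1)\rho\ge\iota$. Lemma 1 gives feasibility.

In case 2, apply Lemma 1 to the zero-radius box $\{Q^{\mathrm{MLE}}\}$ with $L=U=\hat R$. It shows that $Q^{\mathrm{MLE}}=\hat R$ on the crosses. Moving each entry by at most $(b-\iota)/2$ leaves every gap in (1) at least $\iota$, so (5) is feasible.

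In both cases the attack succeeds, since $\mathcal T(r^\dagger)\subseteq\underline{\mathcal U}(\pi^\dagger;\iota)\subseteq\mathcal U(\pi^\dagger)$. ∎
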